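# Distributed Derivative-free Learning of the Global Optimum of Nonconcave Utilities over a Network with Sparse Activity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the maximization of a nonconcave global utility in a network of $N$ nodes, only a few of which are active in each time-slot. Nodes observe noisy local utilities and exchange packets, which may be lost. We replace concavity by complete monotonicity of the interference, a condition satisfied by the exact Shannon sum rate under arbitrary fading. For finite action sets, we propose a distributed algorithm that comes within $\epsilon$ of the global optimum after $O(\epsilon^{-2}\log N)$ activations per node, using $O_\epsilon(\log N)$ bits of memory per node. This rate is optimal in large networks, even with $N^{1/30}$ bits of memory. For arbitrary utilities with finitely many node types, we determine exactly what can be learned: one value in constant time, a second in logarithmic time, and nothing more before polynomial time.

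**Index Terms.** Nonconcave optimization, derivative-free learning, sparse activity, power control, lower bounds.

## I. Introduction

Consider a large network whose nodes wake up at random. An active node chooses an action, such as a power level or a channel, and measures a noisy utility that depends on the actions of all active nodes. It can talk only to nodes that happen to be awake at the same time. The goal is to maximize the average sum of the utilities without gradients, a channel model or a control center.

This model is due to Li, Assaad and Zheng [1]. For smooth and strongly concave objectives, their algorithm has mean-square error $O(m^{-1/2})$ after $m$ activations per node. Their motivating problem, power control for the Shannon sum rate, is not concave, so they replace it by a concave high-SINR approximation. Indeed, the exact problem is NP-hard when all links are active [2]. But the approximation can never switch a link off, which strong interference often requires.

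We show that sparse activity makes the exact problem solvable to any fixed accuracy, and we determine how long this takes.

### A. Related work

Gibbs sampling [3] and payoff-based learning [4] approach global optima asymptotically. Recent finite-time guarantees for general games are exponential in $N$ [5], [6]. Fast convergence is known when the players are interchangeable or form a few interchangeable groups [5], [7]. Mean-field power control reduces the dimension by using a known statistical model of the network [8]. In our main theorem all links may be different, and their statistics are unknown.

Sparse activity makes the objective resemble a dense constraint satisfaction problem. Such problems have approximation schemes [9], [10], and we borrow the idea of a weakly regular partition from [10]. Those schemes choose which constraints to inspect. Our nodes cannot choose whom they meet, and Section VI shows that this matters.

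Our labelling procedure is a noisy power method [11]. Gossip versions of the power method and of Oja's method appear in [12], [13]. The three time scales of Section VI parallel those given by the information exponent and the leap complexity in gradient-based learning [14], [15]. The difficulty of parities for learners with little memory is known in another model [16].

### B. Our contribution

- **Global optimization (Theorem 1).** Under completely monotone interference, $O(\epsilon^{-2}\log N)$ activations per node give an $\epsilon$-optimal profile. This is the exponent of [1], without concavity. The key fact is that statistics of *pairs* of nodes control the interactions of every order.
- **Arbitrary utilities (Theorem 2).** For models with finitely many types, we characterize the best utility attainable with small memory on each time scale. In particular, Theorem 1 fails without a structural assumption.
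- **Optimality (Theorem 3).** The product $\epsilon^{-2}\log N$ is necessary, already for on–off power control with Shannon rates.

These results concern scaling. Unlike those of [1], our packets carry more than a utility value. Their length is logarithmic in $N$, but its dependence on $\epsilon$ involves nested exponentials, so the algorithm is not a practical protocol.

Sections II and III give the model and examples. Section IV presents the algorithm and Section V proves its convergence. Sections VI and VII treat arbitrary utilities and optimality. Longer proofs are in the Appendix.

## II. System Model and Assumptions

### A. Network model

Let $\mathcal N=\{1,\dots,N\}$. In slot $k$, a set $\mathcal N^{(k)}$ of $r_k$ nodes is active. Without knowing this set, each active node $i$ picks an action $a_{i,k}$ from a set $\mathcal A$ of size $M\ge2$. It observes a utility $\tilde u_{i,k}$ and then broadcasts one packet. Let $\mathcal I^{(i,k)}$ be the set of other nodes whose packets it receives. We often drop the index $k$.

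**Assumption 1.** Nodes are active with probability $q_{\rm a}=\lambda/N$, independently across nodes and slots. Here $\lambda>0$ is fixed and $N\ge\max\{2,2\lambda\}$.

**Assumption 2.** An active node receives the packet of another with probability $q_{\rm r}\in(0,1]$. Receptions are independent of each other and of everything else.

### B. Utility functions

A *vertex* is an element of $V=\mathcal N\times\mathcal A$. Put $n=|V|=NM$, and write $v_i=(i,a_{i,k})$ for an active node $i$.

**Assumption 3.** Given the past and the set $\{v_i:i\in\mathcal N^{(k)}\}$, the joint law of the observations depends only on this set, and $\mathbb E\tilde u_i^2\le1$.

Let $G_v(S)$ be the mean utility of vertex $v$ when $S$ is the set of the other active vertices.

**Assumption 4 (completely monotone interference).** For each $v$ there are a number $c_v$ and a nonnegative measure $\mu_v$ on $[0,1]^V$, of mass at most $1-|c_v|$, such that
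$$G_v(S)=c_v+\int\prod_{v'\in S}\kappa(v')\,\mu_v(d\kappa).\tag{1}$$

Thus the utility is a mixture of terms in which each interferer contributes an attenuation factor. The numbers $c_v$ and the measures $\mu_v$ are unknown, and they may depend on the node and its action in any way. The bounds by $1$ only fix the unit.

### C. Problem formulation

For $\boldsymbol a\in\mathcal A^N$, let $F(\boldsymbol a)=\mathbb E\sum_{i\in\mathcal N^{(k)}}\tilde u_i$ when each active node plays $a_i$. Let $F^*=\max F$, and note that $|F|\le\lambda$.

Each node knows its index, the slot number and $N,\lambda,q_{\rm r},M$, and it has private randomness. An algorithm has *memory* $s$ if each node keeps at most $s$ bits between slots and sends at most $s$ bits per packet. After $K$ slots, node $i$ outputs an action $\hat a_i$. We measure time by $m=q_{\rm a}K$, the mean number of activations per node.

For functions and kernels on $V$, set
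$$\langle f,g\rangle=\frac1n\sum_vf(v)g(v),\qquad (Af)(v)=\frac1n\sum_{v'}A(v,v')f(v').$$
A *mixed profile*, in which node $i$ independently draws its action from $\pi_i$, is represented by $w(i,x)=M\pi_i(x)$. Then $0\le w\le M$ and $\langle w,1\rangle=1$. If $U_v(w)$ is the mean utility of an active vertex $v$ when the other nodes follow $w$, then
$$F(w):=\mathbb E_{\boldsymbol a\sim w}F(\boldsymbol a)=\lambda\langle w,U(w)\rangle.\tag{2}$$

Constants $C$ depend only on $\lambda,q_{\rm r},M$. The symbol $o(1)$ refers to $N\to\infty$ with the other parameters fixed, uniformly over networks. Coupling the actions gives $|F(w)-F(w')|\le C\|w-w'\|_\infty$.

## III. Motivating Example

Let the actions be transmit powers, and let $s_{ji}\ge0$ be the random gain from transmitter $j$ to receiver $i$. The joint law of the gains is arbitrary. Link $i$ observes, possibly with additive noise,
$$u_i=\omega_1\ln\Big(1+\frac{s_{ii}a_i}{\sigma^2+I_i}\Big)-\omega_2a_i,\qquad I_i=\sum_{j\in\mathcal N^{(k)}\setminus\{i\}}s_{ji}a_j .$$
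Frullani's integral, used for fading channels in [17], gives
$$\ln\Big(1+\frac{s_{ii}a_i}{\sigma^2+I_i}\Big)=\int_0^\infty\frac{e^{-t\sigma^2}(1-e^{-ts_{ii}a_i})}{t}\prod_{j\in\mathcal N^{(k)}\setminus\{i\}}e^{-ts_{ji}a_j}\,dt .$$
Averaging over the gains yields (1), with $\kappa(j,y)=e^{-ts_{ji}y}$ and total mass $\omega_1\mathbb E\ln(1+s_{ii}a_i/\sigma^2)$. After rescaling, Assumptions 3 and 4 therefore hold whenever the noise and the interference-free rates have bounded second moments.

The same argument covers weighted rates and the choice of channels or beams. Collision models, in which a transmission fails if any conflicting vertex is active, satisfy (1) with $\kappa\in\{0,1\}^V$.

## IV. Learning Algorithm Based on Pair Statistics

While learning, active nodes always play uniformly random actions. They gradually acquire *labels* from a finite set that does not depend on $N$. At the end they agree on a rule that maps labels to mixed actions. Every packet contains the sender's action, label and utility.

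### A. Estimation of pair statistics

A function $h$ on $V$ is *observable* if each active node $i$ can compute a number $\zeta_i$ that has mean $h(v)$ and bounded second moment, given that $v_i=v$. Summing these numbers over $L$ slots and multiplying by $n/(\lambda L)$ estimates $h(v)$ without bias, with variance $O(N/L)$. We call this *local averaging*.

Let $A$ be a symmetric kernel that vanishes when both vertices belong to the same node. It is *observable* if, for each $j\in\mathcal I^{(i)}$, node $i$ can compute a number $\xi_{ij}$ with
$$\mathbb E[\xi_{ij}\mid\mathcal E_{vv'}]=A(v,v'),\qquad \mathbb E[r_k^2\xi_{ij}^2\mid\mathcal E_{vv'}]\le C_0^2.\tag{3}$$
Here $C_0$ is a constant, and $\mathcal E_{vv'}$ is the event that $i,j$ are active, $v_i=v$, $v_j=v'$ and $j\in\mathcal I^{(i)}$. Its probability is $\lambda^2q_{\rm r}/n^2$. Note that $|A|\le C_0$.

Unbiased random rounding changes only the constants, so we take $\tilde u_i,\zeta_i,\xi_{ij}$ to be integers.

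Let $\bar c$ and $\bar\mu$ be the averages of $c_v$ and $\mu_v$ over $V$, and put $z_w(\kappa)=\langle w,1-\kappa\rangle\in[0,1]$. Define
$$\Gamma(v,v')=\bar c+\int\kappa(v)\kappa(v')e^{-\lambda z_1}d\bar\mu,\qquad B_w(v,v')=c_v+\int\kappa(v')e^{-\lambda z_w}d\mu_v,$$
$$H_w=B_w+B_w^{T},\qquad h_w=U(w)-\lambda B_ww .$$
The kernel $\Gamma$ describes the joint effect of two vertices on a third party. The kernel $H_w$ describes their effect on each other.

**Proposition 1.** *Let $w$ be a mixed profile such that $w(v_l)$ can be read from the packet of node $l$. Then $U(w)$ is observable. Under Assumption 4, so are $h_w$, $H_w$ and $\Gamma$, up to errors $O(1/N)$ in supremum norm for $h_w$ and in operator norm for the kernels. The constants do not depend on $w$.*

*Proof.* Let
$$W=\prod_{l\in\mathcal I^{(i)}}\Big(1+\frac{w(v_l)-1}{q_{\rm r}}\Big),$$
and let $W_j$ be the same product without the factor $j$. After averaging over receptions, every other active node $l$, heard or not, contributes the factor $w(v_l)$. This is the likelihood ratio between $w$ and uniform play. Hence $\tilde u_iW$ has conditional mean $U_v(w)$.

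For a set $S$ of at most three nodes,
$$\prod_{l\notin S}\Big(1-q_{\rm a}\sum_y\pi_l(y)(1-\kappa(l,y))\Big)=e^{-\lambda z_w(\kappa)}+O(1/N).\tag{4}$$
By (1) and (4), the three statistics
$$\tilde u_i\Big(W-\frac1{q_{\rm r}}\sum_{j\in\mathcal I^{(i)}}w(v_j)W_j\Big),\qquad(\tilde u_i+\tilde u_j)W_j,\qquad\frac1{\lambda q_{\rm r}}\sum_{l\in\mathcal I^{(i)}\setminus\{j\}}\tilde u_l$$
have conditional means $h_w$, $H_w$ and $\Gamma$, up to $O(1/N)$. Deleting the entries within a node changes a bounded kernel by $O(1/N)$ in operator norm. The moment bounds follow from $|W|,|W_j|\le(M/q_{\rm r})^{r_k}$ and $\mathbb Et^{r_k}\le e^{\lambda t}$. ∎

### B. Labelling the nodes

To *flood* a message, every node that knows it repeats it whenever it is active.

**Lemma 1.** *For some $c=c(\lambda,q_{\rm r})>0$, flooding fails to reach all nodes within $k$ slots with probability at most $e^2N^2e^{-ck/N}$.*

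*Proof.* See Appendix A. ∎

To *poll* a vertex, all vertices draw tags uniformly from $\{1,\dots,n^3\}$. Each node then repeats the smallest tag it has seen, together with the data of that vertex. Up to an event of probability $o(1)$, after $CN\ln N$ slots all nodes know the data of one uniformly random vertex. Any fixed number of independent polls can run in the same slots.

> **Algorithm 1: labelling at level $\eta$.** The parameters are integers $D,n_0$ and a number $\beta\in(0,1/4)$. Put $T=\lceil\ln n\rceil$ and $L=\lceil64C_0^2n/(\lambda^2q_{\rm r}\eta^2)\rceil$. Run the following steps for all the given kernels in the same slots.
>
> 1. Each vertex draws a uniform row vector $X(v)\in\{\pm1\}^D$.
> 2. Run $T$ rounds of $L$ slots, then one round of $TL$ slots. A round starts with $X'=0$. Each active node $j$ broadcasts $X(v_j)$, and each node $i$ that hears it adds $\xi_{ij}X(v_j)$ to $X'(v_i)$. At the end of the round, $X'$ replaces $X$.
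> 3. Poll vertices $v^1,\dots,v^{n_0}$. Each vertex $v$ looks for $\alpha\in[-1,1]^{n_0}$ with $X(v)=\sum_s\alpha_sX(v^s)$. It records $\alpha$ rounded to multiples of $\beta/n_0$, or "bad" if there is none.
> 4. Each node appends the records of its $M$ vertices to its label.

Let $\Pi$ be the orthogonal projection onto the functions of $(i,x)$ that depend only on $x$ and the label of $i$. It averages over nodes with equal labels, so it maps mixed profiles to mixed profiles.

**Lemma 2.** *Fix $\eta,\delta\in(0,1)$, the constant $C_0$, and the number of observable kernels. There are $D,n_0,\beta$ such that, for large $N$, with probability at least $1-\delta$ all the kernels satisfy*
$$\|(I-\Pi)A\|_{\rm op}\le2\eta .$$
*The procedure takes $O(\eta^{-2}N\ln N)$ slots, with a constant independent of $\delta$ and of the number of kernels.*

*Proof.* See Appendix B. The columns of $X$ approximately span all eigenfunctions whose eigenvalues are at least $\eta$ in absolute value. No spectral gap is needed. ∎

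### C. Learning algorithm

Given the labels, the *grid* consists of the mixed profiles in which $\pi_i$ depends only on the label of $i$ and has entries that are multiples of $1/\lceil M/\epsilon\rceil$. Its size is bounded independently of $N$. Every mixed profile in the range of $\Pi$ is within $\epsilon$ of the grid in supremum norm. Each local averaging below lasts $\lceil N\ln N\rceil$ slots.

> **Algorithm 2.**
>
> 1. Apply Algorithm 1 to $\Gamma$ at level $\epsilon$. Call the resulting projection $\Pi_1$ and the grid $\mathcal W_1$.
> 2. For all $w\in\mathcal W_1$ at once, apply Algorithm 1 to $H_w$ at level $\epsilon$, and estimate $h_w$ by local averaging. Clip the estimates to $[-1-\lambda,1+\lambda]$, round them to multiples of $\epsilon$, and append them to the labels. This gives $\Pi_2$ and $\mathcal W_2$.
> 3. For all $w\in\mathcal W_2$ at once, estimate $U(w)$ by local averaging. Poll $n_1$ vertices, and estimate (2) by the sample mean $\hat F(w)$. All nodes select the first maximizer of $\hat F$ and draw their outputs from it.

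## V. Convergence to the Global Optimum

The function $F$ contains interactions of all orders, whereas the algorithm learns only about pairs. The next proposition explains why this is enough.

**Proposition 2.** *Under Assumption 4, any mixed profiles $w,w^0$, with $\Delta=w-w^0$, satisfy*
$$\Big|F(w)-\lambda\langle w,h_{w^0}\rangle-\frac{\lambda^2}2\langle w,H_{w^0}w\rangle\Big|\le\frac{M\lambda^3e^\lambda}2\langle\Delta,\Gamma\Delta\rangle+\frac CN.\tag{5}$$

*Proof.* By (4), $U_v(w)=c_v+\int e^{-\lambda z_w}d\mu_v+O(1/N)$. Since $\langle\Delta,1\rangle=0$, we have $z_w=z_{w^0}-\langle\Delta,\kappa\rangle$. Taylor's theorem gives
$$|U_v(w)-U_v(w^0)-\lambda(B_{w^0}\Delta)(v)|\le\frac{\lambda^2}2\int\langle\Delta,\kappa\rangle^2d\mu_v+\frac CN .$$
Multiply by $\lambda w(v)\le\lambda M$ and average over $v$. It remains to note that $\bar\mu$ is nonnegative, so
$$\langle\Delta,\Gamma\Delta\rangle=\int\langle\Delta,\kappa\rangle^2e^{-\lambda z_1}d\bar\mu\ge e^{-\lambda}\int\langle\Delta,\kappa\rangle^2d\bar\mu.\qquad∎$$

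**Theorem 1.** *There is $C=C(\lambda,q_{\rm r},M)$ with the following property. For each $\epsilon\in(0,1)$ there is $s_\epsilon<\infty$ such that, for every $N$, an algorithm with memory $s_\epsilon\ln N$ achieves*
$$F^*-\mathbb EF(\hat{\boldsymbol a})\le\epsilon\qquad\text{with}\qquad m\le C\epsilon^{-2}\ln N$$
*on every network satisfying Assumptions 1–4.*

*Proof.* Assume that $N$ exceeds a threshold $N_\epsilon$, and run Algorithm 2 with $\delta=\epsilon$. Its duration is as claimed. The labellings and polls fail with probability $O(\epsilon)$, which costs $O(\epsilon)$ in expected utility. Suppose that they succeed.

Let $w^*$ represent an optimal profile, and put $\bar w=\Pi_2w^*$. The second labels refine the first, so $\Pi_1\bar w=\Pi_1w^*$. Choose $w^0\in\mathcal W_1$ within $\epsilon$ of this profile. For both $w=w^*$ and $w=\bar w$,
$$\Delta=w-w^0=(I-\Pi_1)w+(\Pi_1w^*-w^0).$$
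Consequently,
$$\langle\Delta,\Gamma\Delta\rangle\le\big(\|w\|\,\|(I-\Pi_1)\Gamma\|_{\rm op}+\epsilon\|\Gamma\|_{\rm op}\big)\|\Delta\|\le C\epsilon .$$
The quadratic expression in (5) is therefore within $C\epsilon$ of $F$ at both profiles. Its two values differ by
$$\lambda\langle w^*,(I-\Pi_2)h_{w^0}\rangle+\frac{\lambda^2}2\langle w^*,(I-\Pi_2)H_{w^0}(w^*+\bar w)\rangle .$$
The second term is at most $C\epsilon$ by Lemma 2. The labels contain an estimate of $h_{w^0}$ whose expected error in norm is at most $\epsilon+o(1)$, so the first term is at most $C\epsilon$ in expectation. Rounding $\bar w$ to the grid gives
$$\mathbb E\max_{w\in\mathcal W_2}F(w)\ge F^*-C\epsilon .$$

In Step 3,
$$\mathbb E\max_{w\in\mathcal W_2}|\hat F(w)-F(w)|\le|\mathcal W_2|\big(Cn_1^{-1/2}+o(1)\big),$$
which is at most $\epsilon$ when the constant $n_1$ and then $N$ are large. The expected loss is thus at most $C\epsilon$, and we rescale $\epsilon$. Appendix C bounds the memory and treats $N\le N_\epsilon$. ∎

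**Corollary 1.** *In Section III, let the powers range over an interval $[0,p_{\max}]$, and let the mean gains be uniformly bounded. Then $O_\epsilon(\ln N)$ activations and bits per node suffice to come within $\epsilon$ of the global optimum.*

*Proof.* The partial derivatives of the mean utilities are uniformly bounded, and $\mathbb Er_k^2\le\lambda+\lambda^2$. Hence $F$ is Lipschitz in the supremum norm, uniformly in $N$. Apply Theorem 1 to $O(1/\epsilon)$ power levels. ∎

## VI. Arbitrary Utility Functions

We now drop Assumption 4. A *typed model* consists of a finite set $\mathcal T$, a distribution $p$ on $\mathcal T$ with full support, and laws $Q_{\theta,x}$ for the observations of $r$ active nodes with types $\theta\in\mathcal T^r$ and actions $x\in\mathcal A^r$. These laws are consistent under reordering and satisfy Assumption 3. They are otherwise arbitrary.

The nodes have hidden types $\tau_i$, drawn independently from $p$. Expectations include this draw. Algorithms and constants may now depend on the model.

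For a distribution $P$ on $\mathcal T\times\mathcal A$, let $\bar F(P)$ be the mean total utility of a Poisson($\lambda$) number of nodes drawn independently from $P$. The function $\bar F$ is Lipschitz. If $P_{\boldsymbol a}$ is the empirical distribution of $(\tau_i,a_i)$, then $F(\boldsymbol a)=\bar F(P_{\boldsymbol a})+o(1)$ uniformly.

Let $\mathcal P$ be a partition of $\mathcal T$, and write $[\theta]$ for the class of a type $\theta$. Let $F^{\mathcal P}$ be the maximum of $\bar F$ over distributions $p(\theta)\pi(x\mid[\theta])$. This is the best value when each node knows only its class.

For $S\subseteq\{1,\dots,r\}$, let $Q^S_{\theta,x}$ be the law obtained by independently redrawing each type outside $S$ from $p$, conditioned on its class. Call $\mathcal P$ *$d$-stable* if
$$Q^S_{\theta,x}=Q^\emptyset_{\theta,x}\qquad\text{for all }r,\theta,x\text{ and }|S|\le d.$$
The partition into singletons is always stable. Define
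$$F^{(d)}=\min\{F^{\mathcal P}:\mathcal P\text{ is }d\text{-stable}\}.$$

For a partition $\mathcal P$, put
$$\gamma_r^2=\max_{\theta,x}\chi^2(Q_{\theta,x}\,\|\,Q^\emptyset_{\theta,x}),\qquad\Theta=4\sum_{r\ge1}\frac{\lambda^{r-1}}{(r-1)!}(1+|\mathcal T|)^{2r}\gamma_r^2 .$$
Since $Q^\emptyset_{\theta,x}\ge(\min p)^rQ_{\theta,x}$, we have $\gamma_r^2\le(\min p)^{-r}$ and $\Theta<\infty$.

**Proposition 3.** *Let $\mathcal P$ be 1-stable. Consider any algorithm whose memory and number of activations $m$ are at most $N^{1/30}$. If $40\Theta m\le\ln N$, or if $\mathcal P$ is 2-stable, then*
$$\mathbb EF(\hat{\boldsymbol a})\le F^{\mathcal P}+o(1).$$
*This remains true with unlimited packets and shared randomness.*

*Proof.* See Appendix D. We track the squared correlation between the hidden types and a family of functions of the memory. It starts polynomially small. Its growth rate is at most linear in its current value under 1-stability, and essentially quadratic under 2-stability. ∎

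**Theorem 2.** *Fix a typed model and $\epsilon>0$.*

1. *For large $N$, memory $O(\ln N)$ suffices to reach expected utility $F^{(1)}-\epsilon$ with $m=O(1)$, and $F^{(2)}-\epsilon$ with $m=O(\ln N)$.*
2. *There is $c>0$ such that every algorithm with memory at most $N^{1/30}$ has expected utility at most $F^{(1)}+o(1)$ if $m\le c\ln N$, and at most $F^{(2)}+o(1)$ if $m\le N^{1/30}$.*

*Proof.* Part 2 follows from Proposition 3. Part 1 is proved in Appendix E, by refining a partition until it is stable. ∎

**Remark 1.** Take uniform types in $\{\pm1\}$ and $\mathcal A=\{\pm1\}$. Let every active node observe $\prod_{j\in\mathcal N^{(k)}}\tau_ja_j$ when $r_k=3$, and $0$ otherwise. The partition with one class is 2-stable and has value $0$, whereas $F^*\to\lambda^3e^{-\lambda}/2$. So Assumption 4 cannot be deleted from Theorem 1, even for noiseless observations.

## VII. Optimality of the Convergence Rate

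**Theorem 3.** *There is $c=c(\lambda)>0$ such that the following holds for all small $\epsilon$ and all $N$ large enough in terms of $\epsilon$. Every algorithm with memory at most $N^{1/30}$ and*
$$m\le c\,\epsilon^{-2}\ln N$$
*has $F^*-\mathbb EF(\hat{\boldsymbol a})>\epsilon$ on some on–off power control problem from Section III satisfying Assumptions 1–4.*

*Proof.* Take uniform types in $\{\pm1\}$, powers in $\{0,1\}$, and gains $s_{ii}=1$ and $s_{ji}=1-\delta\tau_i\tau_j$, where $\delta\le1/2$. Put
$$\rho(I)=\ln\Big(1+\frac1{1+I}\Big),\qquad\bar\rho(\alpha)=\mathbb E\rho(l),\quad l\sim\text{Poisson}(\lambda\alpha).$$
The utility is $u_i=\frac12a_i(\rho(I_i)-\bar\rho(1))$. It is observed with independent Gaussian noise of variance $1/2$. Assumptions 3 and 4 hold.

Flipping all types leaves the observation laws unchanged, so the partition $\mathcal P$ with one class is 1-stable. Since $|\rho'(I)|\le1/(3I)$, changing the types changes each $u_i$ by at most $\delta$. Convexity of $\chi^2$ and the Gaussian formula give $\gamma_r^2\le e^{2r\delta^2}-1$. Hence $\Theta\le C\delta^2$.

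Suppose a node of type $\tau$ transmits with probability $\alpha(1+b\tau)$. Transmitting nodes then have mean type $b$. Since $|\rho''|\le1$,
$$\bar F=\frac{\lambda\alpha}2\Big(\bar\rho(\alpha)-\bar\rho(1)+\delta b^2\,\mathbb E[l\,|\rho'(l)|]\Big)+O(\delta^2).$$
The value $F^{\mathcal P}$ is the maximum subject to $b=0$.

The function $\alpha(\bar\rho(\alpha)-\bar\rho(1))$ vanishes at $0$ and $1$ and is positive in between, so it has a maximizer $\alpha^*\in(0,1)$. Taking $b=\min\{1,1/\alpha^*-1\}$ shows that, for small $\delta$,
$$\mathbb EF^*\ge F^{\mathcal P}+c_0\delta-o(1),\qquad c_0=c_0(\lambda)>0.$$
Set $\delta=2\epsilon/c_0$ and apply Proposition 3. The loss exceeds $\epsilon$ on average over the types, and hence for some fixed assignment of types. ∎

## VIII. Conclusion

Under sparse activity, the exact sum rate and other completely monotone utilities can be optimized globally from noisy observations. For finite action sets and nodes with small memory, the worst-case cost in large networks is $\Theta(\epsilon^{-2}\log N)$ activations per node. For arbitrary typed models, statistics of single nodes and of pairs determine everything that can be learned before polynomial time. We have not obtained the optimal rate with memory polynomial in $1/\epsilon$, nor the sharp dependence on $\epsilon$ for continuous actions.

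## Appendix

### A. Proof of Lemma 1

Suppose that $s$ nodes are informed. This number grows in a slot with probability at least
$$s(N-s)q_{\rm a}^2(1-q_{\rm a})^{N-2}q_{\rm r}\ge p_s:=\frac{2c\min\{s,N-s\}}N,\qquad c=\frac{\lambda^2q_{\rm r}e^{-2\lambda}}4 .$$
The flooding time is therefore dominated by a sum of independent geometric variables $Y_s$ with parameters $p_s$. We have
$$\mathbb Ee^{cY_s/N}\le\Big(1-\frac c{Np_s}\Big)^{-1}\le e^{1/\min\{s,N-s\}}.$$
The product over $s$ is at most $e^2N^2$, and Markov's inequality concludes the proof.

### B. Proof of Lemma 2

By a union bound it suffices to treat one kernel $A$, since refining the labels can only decrease $\|(I-\Pi)A\|_{\rm op}$. For a function $Z$ whose values are row vectors, put $\|Z\|^2=\frac1n\sum_v|Z(v)|^2$.

Let the columns of $\Phi$ be orthonormal eigenfunctions for the eigenvalues of absolute value at least $\eta$. Let $\Lambda$ be the diagonal matrix of these eigenvalues, and $\ell$ their number. We may assume $\ell\ge1$. Bessel's inequality for the rows of $A$ gives $|\Phi(v)|\le C_0/\eta$, and hence $\ell\le C_0^2/\eta^2$.

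**1) One round.** A round of $L$ slots maps $X$ to $(\lambda^2q_{\rm r}L/n)\hat AX$, where $\mathbb E\hat A=A$. For a fixed function $f$, one slot contributes $\sum_{i,j}\xi_{ij}f(v_j)\mathbf 1_{v_i}$, a sum of at most $r_k^2$ terms. Independence of the slots, the Cauchy–Schwarz inequality and (3) give, for any operator $R$,
$$\mathbb E\|R(\hat A-A)f\|^2\le\frac{C_0^2n}{\lambda^2q_{\rm r}L}\|f\|^2\sum_v\|R\mathbf 1_v\|^2 .$$
The last sum is $1$ for $R=I$, and at most $C_0^2/n$ for $R=A$. Summing over columns, we get for fixed $Z$
$$\mathbb E\|(\hat A-A)Z\|\le\frac\eta8\|Z\|,\qquad\mathbb E\|A(\hat A-A)Z\|\le\frac{C_0\eta}{8\sqrt n}\|Z\|.\tag{6}$$
In the last round both bounds improve by a factor $\sqrt T$.

**2) Tracking the eigenfunctions.** Let $X_t$ be the array after round $t$. We construct arrays
$$\tilde Z_t=\Phi+Y_t+\Xi_t$$
whose columns lie in the column span of $X_t$, with $Y_t$ orthogonal to $\Phi$. Start with $Y_0=0$ and
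$$\tilde Z_0(v)=\frac1D\sum_{v'}\big(X_0(v)\cdot X_0(v')\big)\Phi(v').$$
The terms with $v'\ne v$ form $\Xi_0$. Products of signs over distinct unordered pairs are orthogonal, so
$$\mathbb E\|\Xi_0\|^2\le n\ell/D,\qquad\mathbb E\|A\Xi_0\|^2\le2C_0^2\ell/D.$$

Put $e_t=\|A\Xi_t\|/\eta$, and decompose $\Xi_t=\Phi E_t+\Xi_t^\perp$ orthogonally. The $\ell\times\ell$ matrix $E_t$ has norm at most $e_t$. If $e_0+\dots+e_t>\beta$, stop, and set $Z_t$ and all later arrays to zero. Otherwise set
$$Z_t=\tilde Z_t(I+E_t)^{-1}=\Phi+(Y_t+\Xi_t^\perp)(I+E_t)^{-1},$$
and $\tilde Z_{t+1}=\hat A_{t+1}Z_t\Lambda^{-1}$. This has the required form, with
$$Y_{t+1}=A(Y_t+\Xi_t^\perp)(I+E_t)^{-1}\Lambda^{-1},\qquad\Xi_{t+1}=(\hat A_{t+1}-A)Z_t\Lambda^{-1}.$$

On the orthogonal complement of $\Phi$, the operator $A$ has norm at most $\eta$. Thus $\|Y_{t+1}\|\le(\|Y_t\|+e_t)/(1-e_t)$, and $\|Y_t\|\le\beta/(1-\beta)\le2\beta$ throughout. It follows that $\|Z_t\|\le4\sqrt\ell+2\|\Xi_t\|$.

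By (6), $\mathbb E\|\Xi_{t+1}\|\le\mathbb E\|Z_t\|/8$. Induction gives
$$\mathbb E\|Z_t\|\le6\sqrt\ell+2\cdot4^{-t}\sqrt{n\ell/D}.$$
The second bound in (6) gives $\mathbb Ee_{t+1}\le C_0\mathbb E\|Z_t\|/(8\eta\sqrt n)$. Therefore
$$\mathbb E\sum_{t\le T}e_t\le\frac{2C_0}\eta\sqrt{\ell/D}+o(1),\qquad\mathbb E\|\Xi_{T+1}\|\le\sqrt{\ell/T}=o(1).$$
Given $\beta$, choose $D$ large. For large $N$, with probability at least $1-\delta/2$ the construction does not stop and $Z=\tilde Z_{T+1}$ satisfies $\|Z-\Phi\|\le3\beta$. Condition on such an outcome.

**3) Passing to labels.** Among any $n_0+1$ vectors in $\mathbb R^D$, choose a basis of their span of maximal volume. By Cramer's rule, every other vector is a combination of this basis with coefficients in $[-1,1]$. This is the barycentric spanner argument of [18]. By exchangeability, the expected fraction of bad vertices is at most $D/n_0$.

Set $\hat Z(v)=0$ at bad vertices. Elsewhere set $\hat Z(v)=\sum_s\hat\alpha_sZ(v^s)$, where $\hat\alpha$ is the rounded record. The columns of $\hat Z$ lie in the range of $\Pi$.

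Since $Z(v)$ is a fixed linear function of $X(v)$, a vertex that is not bad satisfies
$$|\hat Z(v)-Z(v)|\le\frac\beta{n_0}\sum_s|Z(v^s)|.$$
Hence, apart from the $o(1)$ probability that polling fails,
$$\mathbb E\|(I-\Pi)\Phi\|\le\mathbb E\|\Phi-\hat Z\|\le3\beta+2\beta\sqrt\ell+\frac{C_0}\eta\sqrt{D/n_0}.$$
Choose first $\beta$, then $D$, then $n_0$, so that this is at most $\delta\eta/(4C_0)$. Markov's inequality and
$$\|(I-\Pi)A\|_{\rm op}\le\eta+C_0\|(I-\Pi)\Phi\|$$
finish the proof. The duration is $2TL+CN\ln N$ slots.

### C. Completion of the proof of Theorem 1

**1) Memory.** A round of $L$ slots multiplies the expected sum of the absolute values of all terms in $X$ by at most $CL/n$. By Markov's inequality, with probability $1-o(1)$ every integer used is at most $N^{O_\epsilon(1)}$. We truncate larger integers and count the run as failed. A node stores $O_\epsilon(1)$ integers, which gives the memory bound.

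**2) Small networks.** Let $N\le N_\epsilon$. The nodes play uniformly for $b=2\lceil N\log_2M\rceil+1$ blocks of $\lceil C\epsilon^{-2}\rceil$ slots. They then flood all their records for $CN\ln(N/\epsilon)$ slots. Except with probability $O(\epsilon)$, this succeeds and uses memory bounded in terms of $\epsilon$.

For each pure profile $w$, the statistic $\sum_iw(v_i)\tilde u_iW$, with $W$ computed at node $i$ as in Proposition 1, has mean $F(w)$ and bounded variance. For $t\ge1$, a block mean errs by more than $t\epsilon$ with probability at most $1/(16t^2)$. The median of the block means does so with probability at most $(2t)^{-b}$.

There are $M^N\le2^b$ profiles, so the expected largest error is at most $2\epsilon$. All nodes choose the same maximizer of the medians and lose $O(\epsilon)$.

### D. Proof of Proposition 3

Let $d\in\{1,2\}$ be the order of stability being used. Fix all coin tosses and reception outcomes in advance. The bounds below are uniform in them.

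The *state* of a node consists of its index, its class, its last active slot, and its memory just after that slot. States lie in a set $\mathcal X$ with $\ln|\mathcal X|=O(N^{1/30})$, and they change only on activation. Actions and outputs are functions of the state and the slot number.

If the active nodes have states $X=(X_1,\dots,X_r)$ and observations $y$, the first node moves to a state $\Psi_k(X,y)$. Define $\Psi_k$ arbitrarily on tuples that cannot occur.

**1) Expansion of the likelihood.** Put $\psi_\theta(\tau)=\mathbf 1\{\tau=\theta\}-p(\theta\mid[\tau])$. The tuple $X$ determines the classes and the actions, and hence $Q^\emptyset$. Let $\mathbb E_0$ denote expectation over $y\sim Q^\emptyset$.

For $S\subseteq\{1,\dots,r\}$ and $\theta\in\mathcal T^S$, put $\ell_{S,\theta}=dQ^S/dQ^\emptyset-1$ if $\theta$ agrees with the classes, and $\ell_{S,\theta}=0$ otherwise. Then $\mathbb E_0\ell_{S,\theta}=0$ and $\mathbb E_0\ell_{S,\theta}^2\le\gamma_r^2$. Stability gives $\ell_{S,\theta}=0$ for $|S|\le d$. Writing each indicator $\mathbf 1\{\tau_l=\theta_l\}$ as $p(\theta_l\mid[\tau_l])+\psi_{\theta_l}(\tau_l)$ and expanding, we obtain
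$$\frac{dQ_{\tau,x}}{dQ^\emptyset}=1+\sum_{|S|>d}\ \sum_{\theta\in\mathcal T^S}\ell_{S,\theta}\prod_{l\in S}\psi_{\theta_l}(\tau_l).\tag{7}$$
The sum has at most $(1+|\mathcal T|)^r$ terms.

For $g:\mathcal X\to[-1,1]$, define functions on $\mathcal X^r$ by
$$\bar g=\mathbb E_0g(\Psi_k),\qquad g^{(1)}_{S,\theta}=\mathbb E_0[\ell_{S,\theta}\,g(\Psi_k)],\qquad g^{(2)}_{S,\theta}=\mathbb E_0[\ell_{S,\theta}\,g(\Psi_k)^2].\tag{8}$$
With $\nu^2=\mathrm{Var}_0\,g(\Psi_k)$, the Cauchy–Schwarz inequality gives
$$|g^{(1)}_{S,\theta}|\le\gamma_r\nu,\qquad|g^{(2)}_{S,\theta}|\le2\gamma_r\nu.\tag{9}$$

**2) Test functions.** Split time into $J=O(N^{4/30})$ windows of $L=\lceil N^{9/10}\rceil$ slots, adding idle slots if needed. Put $\bar q=q_{\rm a}L$, $R=\lceil\ln N\rceil$ and $D=\lceil N^{1/10}\rceil$.

Let $\mathrm{rd}(f)$ be $f$ clipped to $[-1,1]$ and rounded to a multiple of $1/N$. A *section* of a function is obtained by fixing all its arguments but one. We define families of functions on $\mathcal X$, backwards in time.

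- $\mathcal D_J$ consists of the $M$ indicators of the output action.
- $\mathcal C_t=\{\mathrm{rd}(\alpha f):f\in\mathcal D_t,\ \alpha\in\mathbb R\}$.
- For $t<J$, $\mathcal D_t$ contains $\mathcal C_{t+1}$ and all sections of the functions (8), for $g\in\mathcal C_{t+1}$, $r\le R$ and $k$ in window $t+1$. Its remaining members are the linear combinations of $D$ sections of one such function, with coefficients among the values of the $\psi_\theta$.

These families are deterministic. Each value of $\mathrm{rd}(\alpha f)$ is monotone in $\alpha$, so $|\mathcal C_t|\le(2N|\mathcal X|+1)|\mathcal D_t|$. Each backward step thus adds $O(DR\ln|\mathcal X|)$ to $\ln|\mathcal C_t|$. For large $N$,
$$\ln|\mathcal C_t|=O(N^{8/30}\ln N)\le N^{0.3}.\tag{10}$$

Let $\langle\cdot\rangle_t$ denote the average over independent uniformly chosen nodes, with their states after window $t$. Put $\|f\|_t^2=\langle f^2\rangle_t$, and define
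$$\mathrm{sc}_t(\theta,g)=\langle2\psi_\theta g-g^2\rangle_t,\qquad\Omega_t=\frac4N+\max_{\theta\in\mathcal T,\ g\in\mathcal C_t}\mathrm{sc}_t(\theta,g)\in(0,4].$$
Since $2\psi g-g^2=\psi^2-(\psi-g)^2$ and $|\psi|\le1$, clipping can only increase the score. Rounding costs at most $4/N$. For $f\in\mathcal D_t$ and all $\alpha$, we therefore have
$$\mathrm{sc}_t(\theta,\alpha f)\le\Omega_t,\qquad\text{and so}\qquad|\langle\psi_\theta f\rangle_t|\le\sqrt{\Omega_t}\,\|f\|_t.\tag{11}$$

**3) Correlation with $d$ types.** Put $\beta_t=\sqrt{\Omega_t}$ if $d=1$, and $\beta_t=\Omega_t+3D^{-1/2}$ if $d=2$. Let $f$ be obtained by fixing all but $d$ arguments of a function (8) used in $\mathcal D_t$. We claim that
$$\Big|\Big\langle f\prod_{l=1}^d\psi_{\theta_l}(\tau_l)\Big\rangle_t\Big|\le\beta_t\|f\|_t.\tag{12}$$
For $d=1$ this is (11).

For $d=2$, let $h(X)=\frac1N\sum_j\psi_{\theta_2}(\tau_j)f(X,X_j)$. By (11), $\|h\|_t\le\sqrt{\Omega_t}\|f\|_t$. Following Maurey's sampling argument [19], replace this average by an average $\hat h$ of $D$ randomly chosen terms. The expected value of $\|h-\hat h\|_t^2$ is at most $\|f\|_t^2/D$, so some choice attains this bound. As $D\hat h\in\mathcal D_t$, (11) gives
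$$|\langle\psi_{\theta_1}h\rangle_t|\le\sqrt{\Omega_t}\,\|\hat h\|_t+\|h-\hat h\|_t\le\beta_t\|f\|_t .$$

**4) One slot.** Fix $\theta_0\in\mathcal T$ and $g\in\mathcal C_{t+1}$, and put $\varphi=2\psi_{\theta_0}g-g^2$. By (7), the mean of $\varphi$ at the first node after a meeting of $r\le R$ nodes is
$$2\psi_{\theta_0}(\tau_1)\bar g-\bar g^2-\nu^2+\sum_{|S|>d,\ \theta}\big(2\psi_{\theta_0}(\tau_1)g^{(1)}_{S,\theta}-g^{(2)}_{S,\theta}\big)\prod_{l\in S}\psi_{\theta_l}(\tau_l).$$
Average this over the $r$ nodes. By (11), the first two terms contribute at most $\Omega_t$.

Each $S$ contains $d$ indices other than $1$. Fix all the remaining nodes, bound their factors $\psi$ by $1$, and apply (12) and (9). The average is at most
$$\Omega_t-\|\nu\|_t^2+4(1+|\mathcal T|)^r\gamma_r\beta_t\|\nu\|_t\le\Omega_t+4(1+|\mathcal T|)^{2r}\gamma_r^2\beta_t^2.\tag{13}$$

**5) One window.** Condition on the types and on the first $t$ windows. Generate each slot's observations from its own independent random seed. Let $Z_k$ be the change in the sum of $\varphi$ over all nodes that slot $k$ would cause if its nodes still had their states from the start of the window. Set $Z_k=0$ if $r_k>R$. The $Z_k$ are independent, and $|Z_k|\le4R$.

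An active node has $r-1$ companions with probability at most $\lambda^{r-1}/(r-1)!$. Sampling them with replacement and ignoring $r>R$ cost $O(1/N)$. Thus (13) yields
$$\mathbb EZ_k\le\lambda\big(\Omega_t+\Theta\beta_t^2-\mathrm{sc}_t(\theta_0,g)+O(1/N)\big).$$
By Hoeffding's inequality, $\sum_kZ_k$ exceeds its mean by $N^{3/4}$ with probability at most $e^{-\sqrt N}$. By (10), with probability $1-o(1)$ this happens for no $t,\theta_0,g$.

Let $\Upsilon_t$ be the sum of $r_k$ over the slots that have $r_k>R$ or share a node with another slot of the window. The true change differs from $\sum_kZ_k$ by at most $8\Upsilon_t$, and
$$\mathbb E\Upsilon_t\le L\big(\bar q\,\mathbb Er_k^2+\mathbb E[r_k\mathbf 1\{r_k>R\}]\big)=O(N\bar q^2).$$
Since $g\in\mathcal D_t$, we have $\mathrm{sc}_t(\theta_0,g)\le\Omega_t$. Using $\bar q\le1$, we conclude that
$$\Omega_{t+1}\le\Omega_t+\bar q\,\Theta\beta_t^2+2N^{-1/4}+8\Upsilon_t/N.\tag{14}$$

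**6) Conclusion.** Given the classes, the initial states are fixed and the variables $\psi_\theta(\tau_i)$ are independent and centered. Hoeffding's inequality and (10) give $\Omega_0\le2N^{-1/4}$ with probability $1-o(1)$.

We have $JN^{-1/4}=O(N^{-7/60})$ and $J\bar q^2=O(N^{-1/15})$. By (14) and Markov's inequality, with probability $1-o(1)$,
$$\Omega_t\le N^{-1/20}+\bar q\,\Theta\sum_{t'<t}\beta_{t'}^2\qquad\text{for all }t\le J.$$
Note that $J\bar q\le m+1$.

- If $d=1$ and $40\Theta m\le\ln N$, then $\Omega_J\le N^{-1/20}e^{\Theta(m+1)}=o(1)$.
- If $d=2$, then $\Omega_t\le2N^{-1/20}$ by induction. Indeed, this bound gives $\beta_t\le5N^{-1/20}$, and $25\Theta(m+1)N^{-1/10}\le N^{-1/20}$ for large $N$.

In both cases, applying (11) to the output indicators gives
$$P_{\hat{\boldsymbol a}}(\theta,x)=p(\theta\mid[\theta])\,P_{\hat{\boldsymbol a}}([\theta],x)+o(1).$$
The class frequencies converge in probability, so $P_{\hat{\boldsymbol a}}$ is within $o(1)$ of a distribution $p(\theta)\pi(x\mid[\theta])$. Hence $F(\hat{\boldsymbol a})\le F^{\mathcal P}+o(1)$ with probability $1-o(1)$. Since $|F|\le\lambda$, the proposition follows.

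### E. Proof of Theorem 2, part 1

Call $\mathcal P$ *learnable* if the following holds for every $\delta>0$. A procedure using $O(\ln N)$ activations and bits produces labels from a fixed finite set. For large $N$, with probability at least $1-\delta$, some map $\sigma$ from labels to classes is correct at all but $\delta N$ nodes. The partition with one class is learnable.

Suppose that $\mathcal P$ is learnable but not 2-stable. After reordering, there are $S\in\{\{1\},\{1,2\}\}$, tuples $\theta,x$ of some length $r$, and a box $E\subseteq\mathbb R^r$ such that
$$\phi(\tau)=Q^S_{(\tau,\theta_2,\dots,\theta_r),x}(E)$$
is not constant on $[\theta_1]$. We show that the nodes can learn $\phi(\tau_i)$, so that a strictly finer partition is learnable.

Each active node announces which sides of $E$ contain its unrounded observation. For each candidate map $\sigma$, node $i$ counts the ordered tuples of $r$ distinct nodes from $\{i\}\cup\mathcal I^{(i)}$ such that:

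- the first node is $i$ and, if $S=\{1,2\}$, the second is a given $j\in\mathcal I^{(i)}$;
- the actions are $x$ and the observations lie in $E$;
- $\sigma$ assigns the class $[\theta_l]$ to the node in each position $l\notin S$.

It multiplies the count by $(1-1/q_{\rm r})^{|\mathcal I^{(i)}|-r+1}$, with $0^0=1$, and uses $0$ if the count is zero. Averaged over receptions, this factor vanishes unless the tuple is the whole active set.

For the correct $\sigma$, given $a_i=x_1$, the statistic therefore has mean $c\,\phi(\tau_i)+O(\delta)+o(1)$, where
$$c=e^{-\lambda}\prod_{l\notin S}\frac{\lambda q_{\rm r}\,p([\theta_l])}M>0 .$$
When $S=\{1,2\}$, this is the mean given also that $j$ is heard, $a_j=x_2$ and $\tau_j=\theta_2$. The required moments are bounded independently of $\delta$.

If $S=\{1\}$, local averaging followed by rounding to the nearest value of $c\phi$ recovers $\phi(\tau_i)$ at all but an arbitrarily small fraction of nodes.

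If $S=\{1,2\}$, append a random role in $\{1,2\}$ to each action, with no effect on utilities. Let $\xi_{ij}$ be the above statistic when the roles of $(i,j)$ are $(1,2)$. For roles $(2,1)$, exchange the positions of $i$ and $j$ in the tuple. For equal roles, put $\xi_{ij}=0$. This defines a symmetric observable kernel $A$, and we apply Lemma 2 for all maps $\sigma$ at once.

Let $f$ be the indicator of the vertices with type $\theta_2$, action $x_2$ and role $2$. For the correct $\sigma$,
$$(Af)(i,x_1,1)=c'\phi(\tau_i)+O(\delta)+o(1),\qquad c'>0,$$
while $\|(I-\Pi)Af\|\le2\eta$. For small $\delta$, rounding $\Pi Af/c'$ recovers $\phi(\tau_i)$ from the label at all but $O(\eta^2)N$ nodes.

After at most $|\mathcal T|$ refinements we reach a learnable 2-stable partition $\mathcal P$. For small $\delta$ and a fine enough grid, the best grid profile has expected value at least $F^{\mathcal P}-\epsilon/2$. Step 3 of Algorithm 2 does not use Assumption 4, and it loses at most another $\epsilon/2$. Since $F^{\mathcal P}\ge F^{(2)}$, the second claim follows.

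For the first claim, use only refinements with $S=\{1\}$, until the partition is 1-stable. Each needs a constant number of activations, because local averaging has variance $O(1/m)$. The labels are then estimates of the known functions $\phi$, so the correct map $\sigma$ is known and no poll is needed. Each node plays the optimal mixed action for its estimated class, which gives at least $F^{(1)}-\epsilon$. ∎
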